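\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}

\title{Universal Approximation by PDE-based\\ Group Equivariant Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which operators can be approximated by PDE-based Group equivariant Convolutional Neural Networks (PDE-G-CNNs). These networks have neither activation functions nor free kernels. We show that convection and dilation nevertheless synthesize the pointwise product of feature maps that vanish at infinity. It follows that on every non-compact connected Lie group, PDE-G-CNNs with six more channels than their input approximate all continuous equivariant operators. On a large class of homogeneous spaces we describe the approximable operators exactly, in geometric terms.

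On the space of positions and orientations $\M_d=\R^d\times S^{d-1}$ the networks are universal if and only if $d\le3$. On $\M_3$ the diagonal metrics yield exactly the $E(3)$-equivariant operators, and a single chiral metric enlarges this to all $SE(3)$-equivariant ones. For $d\ge4$ a hidden quaternionic symmetry prevents universality, also for ordinary group CNNs on $\M_d$ with arbitrary kernels and activations.
\end{abstract}

\section{Introduction}

In this work we prove a universal approximation theorem for PDE-G-CNNs and find where it stops being true. These networks were introduced by Smets, Portegies, Bekkers and Duits \cite{smets}. Each channel evolves under an equivariant Hamilton--Jacobi equation with a few trainable coefficients, after which the channels are mixed linearly. The design rests on the premise that nothing is lost when such evolutions take the place of convolution, pooling and ReLUs.

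We test this premise on inputs with $m$ channels that are continuous and vanish at infinity. Approximation is uniform over the whole domain and over compact sets of inputs. The results are as follows.
\begin{itemize}
\item On a homogeneous space with a convection that escapes to infinity, the limits of PDE-G-CNNs form an algebra. They are the operators that respect an equivalence relation, which for exact kernels has a purely geometric description. Width $m+6$ always suffices (Theorem~\ref{thm:closure}).
\item On every non-compact connected Lie group, in particular on $\M_2\equiv SE(2)$, all continuous equivariant operators are approximable (Theorem~\ref{thm:groups}).
\item On $\M_3$ the approximable operators are exactly the continuous $E(3)$-equivariant ones, or the $SE(3)$-equivariant ones if a chiral metric is allowed (Theorem~\ref{thm:three}).
\item On $\M_d$ with $d\ge4$ there are two smooth, non-congruent inputs on which every network gives outputs with the same range of values. Universality fails, with or without PDEs (Theorem~\ref{thm:four}).
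\end{itemize}
The universality theorems use only convection and dilation. They hold for every exponent $\alpha\in(\frac12,1]$, and for both the exact and the logarithmically approximated kernels of \cite{smets}. In particular they cover the continuum model of the networks trained there.

\subsection{Structure of the Article}

Section~\ref{sec:context} explains the two obstacles to universality and reviews earlier work. Sections~\ref{sec:spaces} and~\ref{sec:architecture} fix the spaces and the networks. In Section~\ref{sec:products} we build products and ReLUs out of PDE layers, and in Section~\ref{sec:closure} we deduce which operators are approximable. Section~\ref{sec:md} treats $\M_d$, and Section~\ref{sec:consequences} draws consequences for images and for ordinary G-CNNs. Two technical proofs are placed in the appendix.

\section{Context}\label{sec:context}

\subsection{The Missing Activation Function}

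Approximation theorems for neural networks normally start from a pointwise non-linearity. A PDE-G-CNN has none. In \cite[\S6.3]{smets} the ReLU of $f$ is written as a morphological convolution, but that kernel depends on $\sup f$ and is not one of the trainable kernels.

This is a real obstacle. Every PDE unit commutes with the addition of constants. A network is therefore affine on constant images and cannot approximate a ReLU on them. It also follows that the absolute gray value is invisible to any local non-linear computation. We recover it by integrating along a convection until the zero background is reached.

\subsection{The Missing Frame}

On a Lie group a network can look in every direction by convection. On $\M_d$ with $d\ge3$ it can only look forward and backward. All other information arrives pooled over rotations about the current orientation. The question is whether depth can undo this pooling, and the answer depends on $d$.

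\subsection{Related Work}

\paragraph{PDE-G-CNNs}
Work after \cite{smets} has improved the kernel approximations \cite{analysis}, derived the PDEs from axioms \cite{axioms} and added new evolutions \cite{shock}. Bellaard and Smets \cite{metrics} classified the invariant metrics on $\M_3$, including the chiral term that we use. We know of no earlier universality theorem for these networks.

\paragraph{Universality of G-CNNs}
Universality is known for equivariant networks over finite groups \cite{ravanbakhsh}, for translations and $SE(2)$ \cite{yarotsky}, and for general groups with suitable hidden domains \cite{kumagai,sonoda}. All these models have an activation function or a pointwise product built in.

\paragraph{Networks on Position-Orientation Space}
Bekkers et al.\ \cite{ponita} state universality for message passing on point clouds over $\R^d\times S^{d-1}$, by appeal to the three-dimensional results of \cite{dymmaron,gemnet}. Bellaard, Smets and Duits \cite{invariants} describe all $E(3)$-invariant kernels on $\M_3$, which settles the expressivity of one linear layer. Our results concern deep networks on continuous signals. In that setting the universality statement is true for $d\le3$ and false for $d\ge4$.

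\paragraph{Separation, Bisimulation and Submetries}
Reducing approximation to separation through the Stone--Weierstrass theorem is a standard strategy \cite{azizian}; see also \cite{pacini}. Our matchings are a metric form of the bisimulations of \cite{hennessy}. The associated partitions are the equidistant partitions, or submetries, of Riemannian geometry \cite{berestovskii,mendesradeschi}. It is known there that a symmetry of an orbit space need not lift \cite{mendes}, and our counterexample is of this kind. Using a center of the data as an extra reference point is familiar from point clouds \cite{dellerose}. Treating channels as registers follows Kidger and Lyons \cite{kidger}.

\section{Setting: Groups \& Homogeneous Spaces}\label{sec:spaces}

\subsection{The General Case}

Let $G$ be a connected Lie group, $H$ a compact subgroup and $X=G/H$, with reference point $p_0=H$ and quotient map $\pi$. We write $C_0$ for the real continuous functions on $X$ that vanish at infinity, with the supremum norm. We put $\cL_gf=f\circ g^{-1}$. An operator $T:C_0^m\to C_0$ is \emph{equivariant} if $T\cL_g=\cL_gT$ for all $g\in G$.

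Compact subsets of $C_0$ are bounded, uniformly equicontinuous and uniformly small at infinity. For compact $K\subset C_0^m$ we can thus identify a continuous map $T:K\to C_0$ with the function $(f,p)\mapsto Tf(p)$ in $C_0(K\times X)$.

The flow of a $G$-invariant vector field $c$ is $\varphi^c_s(gp_0)=g\exp(sa)p_0$, where $\pi_*a=c(p_0)$. A $G$-invariant Riemannian metric $\cG$ is complete, and we denote its distance by $d_\cG$.

\begin{definition}[Logarithmic metric estimate {\cite{smets}}]
For $p=gp_0$ let $\rho_\cG(p,q)$ be the infimum of the lengths $\|\pi_*v\|_\cG$ of the exponential curves $s\mapsto g\exp(sv)p_0$, $s\in[0,1]$, that end in $q$.
\end{definition}

Throughout, $\delta_\cG$ stands for one of $d_\cG$ (\emph{exact kernels}) and $\rho_\cG$ (\emph{approximate kernels}). Both are $G$-invariant, and
\begin{equation}\label{eq:delta}
d_\cG\le\delta_\cG\le\rho_\cG,\qquad \delta_\cG(p,q)/d_\cG(p,q)\to1\ \text{ as }\ d_\cG(p,q)\to0 .
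\end{equation}
The limit holds because $v\mapsto\exp(v)p_0$, restricted to a complement of $T_eH$, is a chart at $p_0$ with differential $\pi_*$.

\begin{definition}[Parameter family]\label{def:family}
A \emph{parameter family} consists of a linear space $\fc$ of $G$-invariant vector fields and a set $\fm$ of $G$-invariant Riemannian metrics that is closed under positive scaling. It is \emph{escaping} if there is an $A\in\fc$ with the following properties.
\begin{enumerate}
\item For each compact $C\subset X$ there is an $s_C$ such that $\varphi^A_s(C)\cap C=\emptyset$ for $|s|\ge s_C$.
\item There are $\cG\in\fm$ and a $G$-invariant positive semidefinite tensor field $\cQ$ with kernel $\R A$ such that $\cG+\lambda\cQ\in\fm$ for all $\lambda\ge0$.
\end{enumerate}
\end{definition}

So one convection runs off to infinity, and motion in all other directions can be made expensive. From now on the parameter family is assumed to be escaping. We normalize $\|A\|_\cG=1$ and write $S_su=u\circ\varphi_s^A$.

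\subsection{Examples: Lie Groups and the Spaces $\M_d$}\label{sec:examples}

A non-compact connected Lie group has a closed one-parameter subgroup isomorphic to $\R$ \cite[Thm.~6]{iwasawa}. Take its generator as the first field of a left-invariant frame. All left-invariant vector fields, together with the metrics that are diagonal in this frame, form an escaping family on $X=G$. On $SE(2)$ with its usual frame these are the parameters trained in \cite{smets}.

On $\M_d=SE(d)/SO(d-1)=\R^d\times S^{d-1}$ with $d\ge3$, the invariant vector fields are the multiples of the field $A$ with flow $(x,n)\mapsto(x+sn,n)$. The \emph{diagonal metrics} are
\begin{equation}\label{eq:diagonal}
w_M|\dot x\cdot n|^2+w_L|\dot x\wedge n|^2+w_A|\dot n|^2,\qquad w_M,w_L,w_A>0 .
\end{equation}
On these spaces we take $\fc=\R A$ and assume that $\fm$ contains the diagonal metrics. This family is escaping. Both $A$ and \eqref{eq:diagonal} are invariant under the full Euclidean group $E(d)$.

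On $\M_3$ the general $SE(3)$-invariant metric is \eqref{eq:diagonal} plus $2w_4\,\dot x\cdot\dot n+2w_5\,\dot x\cdot(\dot n\times n)$ \cite[Thm.~1]{metrics}. A reflection changes only the sign of $w_5$. We call the metric \emph{chiral} if $w_5\neq0$.

\section{Architecture}\label{sec:architecture}

\subsection{PDE Layer}

Fix $\alpha\in(\frac12,1]$ and let $L(r)=(2\alpha-1)\,(r/2\alpha)^{2\alpha/(2\alpha-1)}$ for $r\geq0$, so that
\begin{equation}\label{eq:legendre}
\sup_{r\in\R}\{ar-L(|r|)\}=|a|^{2\alpha}.
\end{equation}
The \emph{dilation} with metric $\cG$ and time $t>0$ is
\[
D_tu(p)=\sup_{q\in X}\big\{u(q)-tL\big(\delta_\cG(p,q)/t\big)\big\},
\]
and the \emph{erosion} is $u\mapsto-D_t(-u)$. With exact kernels these are the Hopf--Lax solutions of $\partial_tW=\pm\|\nabla_\cG W\|_\cG^{2\alpha}$. Changing $t$ has the same effect as scaling $\cG$.

\begin{definition}[PDE-G-CNN]
A \emph{unit} is a convection $u\mapsto u\circ\varphi^c_1$ with $c\in\fc$, followed by a dilation and an erosion with metrics from $\fm$. A \emph{network} is a composition $N=M_\ell U_\ell\cdots M_1U_1M_0$. Here each $M_i$ mixes the channels by a matrix and each $U_i$ applies one unit to each channel. The \emph{width} is the largest number of channels that occurs.

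A continuous operator $T$ is \emph{approximable on $K$} if $\inf_N\sup_{f\in K}\|Nf-Tf\|=0$. It is \emph{approximable} if this holds for all compact $K\subset C_0^m$.
\end{definition}

\begin{remark}[Biases and diffusion]
These are the CDE networks of \cite{smets}. We leave out the biases, since they only add a constant to the output. An additional diffusion step tends to the identity when its metric is scaled up, so it does not harm universality. Our negative result allows for it.
\end{remark}

\begin{lemma}\label{lem:basic}
$D_t$ maps $C_0$ to $C_0$ and is $1$-Lipschitz. As $t\downarrow0$ it tends to the identity, uniformly on compact subsets of $C_0$.
\end{lemma}

\begin{proof}
The Lipschitz bound is immediate. Define $r$ by $tL(r/t)=2\|u\|$. Only points with $d_\cG(p,q)\le r$ matter in the supremum, so $u(p)\le D_tu(p)\le\max_{d_\cG(p,q)\le r}u(q)$. This gives the decay. It also gives the convergence, because $r\to0$ as $t\downarrow0$. Finally, $g\mapsto D_tu(gp_0)$ is a supremum of functions $g\mapsto u(g\gamma p_0)-\mathrm{const}(\gamma)$ with $\gamma$ in a compact set. These functions are equicontinuous, so their supremum is continuous.
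\end{proof}

\subsection{Channels as Registers}

We describe networks as programs. An \emph{instruction} is a map $C_0^k\to C_0^k$ that changes some named channels and keeps the others. It \emph{uses $j$ scratch channels} if it is a limit, uniformly on compact sets, of networks of width at most $k+j$.

For given $k$ and $j$ these maps are closed under such limits. They are also closed under composition: first approximate the outer map on the compact image of the inner map, and then use that the approximating network is Lipschitz. By Lemma~\ref{lem:basic} any part of a unit can be switched off. Hence mixing channels, and convecting, dilating or eroding a single channel, use no scratch channels.

\section{Pointwise Non-linearities from PDEs}\label{sec:products}

\subsection{Dilation along a Flow}

We first let the metric degenerate so that dilation acts along $A$ only.

\begin{lemma}[Line dilation]\label{lem:line}
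Let $D_t^Au=\sup_{s\in\R}\{S_su-tL(|s|/t)\}$. The instruction $u\leftarrow D^A_tu$ uses no scratch channels.
\end{lemma}

The proof is in Appendix~\ref{app:line}. The generator of $D^A_t$ is $|Au|^{2\alpha}$. Applied to an antiderivative of $w$, it gives a pointwise function of $w$.

\begin{lemma}[Powers]\label{lem:power}
For $\kappa\in\R$ the instruction $v\leftarrow v+\kappa|w|^{2\alpha}$ uses one scratch channel.
\end{lemma}

\begin{proof}
Let $w$ range over a compact subset of $C_0$. For $R>0$ put
\[
u=-\int_0^R\Big(1-\frac sR\Big)S_sw\,ds .
\]
The Riemann sums converge uniformly in $w$. Each of them can be accumulated in the scratch channel by convecting $w$, adding a multiple of it, and convecting it back. So $u$ can be written to the scratch channel. Integration by parts shows that $u$ is differentiable along the flow, with
\[
Au=w-\frac1R\int_0^RS_sw\,ds .
\]
Given $\eta>0$, choose a compact $C$ outside which all our $w$ satisfy $|w|\le\eta$. A flow line spends at most time $s_C$ in $C$. Therefore $\|Au-w\|\le\eta+s_C\|w\|/R$, and $Au\to w$ uniformly as $R\to\infty$.

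Now fix $R$. Substituting $s=rt$ gives
\[
\frac{D_t^Au-u}{t}=\sup_{r\in\R}\Big\{r\int_0^1S_{\theta rt}Au\,d\theta-L(|r|)\Big\}.
\]
The functions $Au$ form a compact set and $L$ is superlinear. So only a fixed bounded range of $r$ matters, and on that range the integral tends to $Au$ uniformly as $t\downarrow0$. By \eqref{eq:legendre} the right-hand side tends to $|Au|^{2\alpha}$ uniformly. We execute
\[
v\leftarrow v-\kappa u/t,\qquad u\leftarrow D^A_tu,\qquad v\leftarrow v+\kappa u/t,
\]
and let first $t\downarrow0$ and then $R\to\infty$.
\end{proof}

\subsection{Products \& ReLUs}

\begin{proposition}[Products]\label{prop:product}
For every continuous $\psi:\R\to\R$ the instruction $v\leftarrow\psi(w)\,v$ uses three scratch channels. So does $v\leftarrow\phi(w)$ for every continuous $\phi$ with $\phi(0)=0$, for instance the ReLU.
\end{proposition}

\begin{proof}
Let $\sigma(y)=\operatorname{sign}(y)|y|^{2\alpha-1}$. Since $2\alpha>1$, the function $|y|^{2\alpha}$ is continuously differentiable, and
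\[
\frac{|w+\varepsilon a|^{2\alpha}-|w|^{2\alpha}}{2\alpha\varepsilon}\longrightarrow\sigma(w)\,a\qquad(\varepsilon\to0)
\]
uniformly for bounded $w$ and $a$. We may add $\varepsilon a$ to the channel $w$ and subtract it again. By Lemma~\ref{lem:power} the instruction $b\leftarrow\sigma(w)a$ thus uses one scratch channel.

Take $a$ and $b$ as two further scratch channels. Starting from $a=0$ and repeating $b\leftarrow\sigma(w)a$, $a\leftarrow b+\kappa v$ with suitable constants $\kappa$ produces $P(\sigma(w))v$ for any polynomial $P$. The map $\sigma$ is a homeomorphism of $\R$, so by the Weierstrass theorem $P\circ\sigma$ approximates $\psi$ uniformly on any bounded interval. This proves the first claim.

For the second, $v\leftarrow w$ followed by $v\leftarrow P(w)v$ gives every polynomial in $w$ without constant term. These approximate $\phi$.
\end{proof}

\begin{remark}[The exponent]
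The condition $\alpha>\frac12$ is necessary. For $\alpha=\frac12$ dilation is max pooling over a ball. All networks are then positively homogeneous, and $f\mapsto f^2$ is not approximable.
\end{remark}

\subsection{Bounded Width}

An escaping convection lets us store many feature maps in one channel, by moving them far apart. To read them back we need a mask.

\begin{lemma}[Mask]\label{lem:mask}
Let $K\subset C_0^m$ and $C\subset(K\setminus\{0\})\times X$ be compact. There is an instruction using four scratch channels that writes a function $\mu(f,\cdot)$ to a new channel, with $0\le\mu\le1$ and $\mu=1$ on $C$.
\end{lemma}

\begin{proof}
Fix $\cG\in\fm$ and $r_0>0$ such that $\delta_\cG\le2r_0$ whenever $d_\cG\le r_0$. By compactness there are $\kappa>0$ and $j\in\mathbb N$ such that each $(f,p)\in C$ admits a $q$ with $d_\cG(p,q)\le jr_0$ and $|f(q)|^2\ge\kappa$. Let $e=(D_t)^j|f|^2\ge0$. Going from $p$ to $q$ in $j$ steps shows that $e\ge\kappa-jtL(2r_0/t)$ on $C$, which is at least $\kappa/2$ for large $t$. Take $\mu=\min\{1,2e/\kappa\}$. The pointwise operations need one work channel and the three scratch channels of Proposition~\ref{prop:product}.
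\end{proof}

\begin{proposition}[Width reduction]\label{prop:width}
Every network $N:C_0^m\to C_0$ is a limit, uniformly on compact sets, of networks of width $m+6$.
\end{proposition}

\begin{proof}
Fix a compact $K$. List the feature maps of $N$ as $w_1,\dots,w_k\in C_0(K\times X)$, with $w_i=f_i$ for $i\le m$, with $w_k=Nf$, and with
\[
w_j=\sum_{i<j}\kappa_{ji}\,U_{ji}(w_i)\qquad(j>m),
\]
where each $U_{ji}$ is a unit or the identity. Let $\eta>0$. All $w_i$ vanish at $f=0$, so Lemma~\ref{lem:mask} applies to $C=\{\max_i|w_i|\ge\eta\}$. The resulting mask satisfies $\|\mu w_i-w_i\|\le\eta$ for all $i$.

Besides the input we use the mask, a storage channel $\tau$, a work channel $v$ and three scratch channels. We start from $\tau=\sum_{i\le m}S_{iR}f_i$. For $j=m+1,\dots,k$ and each $i<j$ we execute
\[
v\leftarrow\mu\cdot S_{-iR}\tau,\qquad v\leftarrow S_{jR}U_{ji}(v),\qquad\tau\leftarrow\tau+\kappa_{ji}v .
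\]
The output is $\mu\cdot S_{-kR}\tau$.

If every read returned $w_i$ exactly, then $\tau$ would at each stage equal $\sum_lS_{lR}z_l$. Here $z_l\in C_0(K\times X)$ is $w_l$ or one of its partial sums, and does not depend on $R$. If the actual $\tau$ is within $\epsilon$ of this value, then
\[
\|\mu\cdot S_{-iR}\tau-w_i\|\le\epsilon+\eta+\sum_{l\ne i}\|\mu\cdot S_{(l-i)R}z_l\| .
\]
The last sum tends to $0$ as $R\to\infty$, because $\mu$ and $z_l$ vanish at infinity and the flow escapes. Units are $1$-Lipschitz and the number of steps is fixed. So the final error is at most $\eta+o(1)$ times a constant that depends only on $N$.
\end{proof}

\section{The Approximable Operators}\label{sec:closure}

\subsection{The General Case}

Write $(f,p)\sim(f',p')$ if $Nf(p)=Nf'(p')$ for all networks $N:C_0^m\to C_0$. This is a closed equivalence relation on $C_0^m\times X$. We compare it with a notion that does not mention networks.

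\begin{definition}[Matching]
A \emph{matching} of $f,f'\in C_0^m$ is a closed set $\mathcal R\subset X\times X$ such that every $(p,p')\in\mathcal R$ satisfies:
\begin{itemize}
\item[(M1)] $f(p)=f'(p')$;
\item[(M2)] $(\varphi_s^cp,\varphi_s^cp')\in\mathcal R$ for all $c\in\fc$ and $s\in\R$;
\item[(M3)] for all $\cG\in\fm$ and $q\in X$ there is a $q'$ with $(q,q')\in\mathcal R$ and $d_\cG(p',q')\le d_\cG(p,q)$, and likewise with the two sides exchanged.
\end{itemize}
\end{definition}

\begin{theorem}[Closure of PDE-G-CNNs]\label{thm:closure}
Let the parameter family be escaping and let $\alpha\in(\frac12,1]$.
\begin{enumerate}
\item Let $K\subset C_0^m$ be compact. A continuous $T:K\to C_0$ is approximable on $K$ if and only if $Tf(p)=Tf'(p')$ whenever $f,f'\in K$ and $(f,p)\sim(f',p')$. In that case width $m+6$ suffices.
\item For all $f,f'$ the set $\{(p,p'):(f,p)\sim(f',p')\}$ is a matching of $f$ and $f'$. With exact kernels it contains every other matching.
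\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $W_K$ be the closure of the networks in $C_0(K\times X)$. Networks can be run in parallel and composed. So $W_K$ is a linear space that is preserved by convection and dilation, and by Proposition~\ref{prop:product} it is an algebra. By Lemma~\ref{lem:mask} its common zeros are exactly the points with $f=0$.

By the Stone--Weierstrass theorem, $W_K$ consists of all functions in $C_0(K\times X)$ that are constant on $\sim$-classes and vanish where $f=0$. The second condition follows from the first, since all points $(0,p)$ are equivalent and a constant function in $C_0$ is zero. The bound on the width is Proposition~\ref{prop:width}.

2. Properties (M1) and (M2) are clear. For (M3) let $(f,p)\sim(f',p')$ and $K=\{f,f'\}$. If $f=0$ then $f'=0$ and there is nothing to prove, so let $f\neq0$. We first show:
\begin{equation}\label{eq:step}
\text{if }r=\delta_\cG(p,q)<\infty,\text{ then }(f,q)\sim(f',q')\text{ for some }q'\text{ with }d_\cG(p',q')\le r .
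\end{equation}
Suppose not. The set $\{q':(f,q)\sim(f',q')\}$ is closed, so it also misses a closed ball $B$ about $p'$ of some radius $r'>r$. For each $q'\in B$ there is a $w\in W_K$ with $w(f,q)\ne0$ and $w(f,q)\neq w(f',q')$, since a linear space is not the union of two proper subspaces. Compose $w$ with a continuous function into $[0,1]$ that equals $1$ at $w(f,q)$ and vanishes near $0$ and near $w(f',q')$. A finite product of such functions is a $w\in W_K$ with
\[
0\le w\le1,\qquad w(f,q)=1,\qquad w(f',\cdot)=0\text{ on }B .
\]
The function $D_1(L(r')w)$ belongs to $W_K$. At $(f,p)$ it is at least $L(r')-L(r)>0$. At $(f',p')$ it is at most $0$, because $\delta_\cG\ge d_\cG$. This contradicts $(f,p)\sim(f',p')$ and proves \eqref{eq:step}.

Now subdivide a minimizing geodesic from $p$ to $q$ and apply \eqref{eq:step} to each piece in turn. By \eqref{eq:delta} we obtain points $q'$ with $(f,q)\sim(f',q')$ and $d_\cG(p',q')\le(1+o(1))d_\cG(p,q)$ as the mesh tends to zero. A limit point satisfies (M3).

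Finally let the kernels be exact and let $\mathcal R$ be any matching. Consider the pairs of functions $(u,u')$ with $u(p)=u'(p')$ for all $(p,p')\in\mathcal R$. They form a linear space. It contains the input channels by (M1), and is preserved by convection by (M2) and by dilation and erosion by (M3). Hence it contains $(Nf,Nf')$ for every network $N$.
\end{proof}

To prove universality for a group it is now enough to show that $(f,p)\sim(f',p')$ implies $f'=\cL_gf$ and $p'=gp$ for some $g$ in that group. Every equivariant $T$ then satisfies $Tf'(p')=Tf(p)$.

\subsection{Lie Groups}

\begin{theorem}[Universality on Lie groups]\label{thm:groups}
Let $X=G$ be a non-compact connected Lie group, with the parameter family of Section~\ref{sec:examples} or a larger one. A continuous operator $C_0^m\to C_0$ is approximable if and only if it is $G$-equivariant, and width $m+6$ suffices.
\end{theorem}

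\begin{proof}
Limits of networks are equivariant. Conversely let $(f,p)\sim(f',p')$. Every $\gamma\in G$ is a product of exponentials, so (M2) and (M1) give $f(p\gamma)=f'(p'\gamma)$. Thus $f'=\cL_gf$ with $g=p'p^{-1}$.
\end{proof}

\subsection{Generic Inputs}

Let $\widehat G$ be the group of all bijections of $X$ that preserve each distance $d_\cG$, $\cG\in\fm$, and commute with each flow $\varphi^c_s$, $c\in\fc$.

For $\M_d$, $d\geq3$, with the diagonal metrics we have $\widehat G=E(d)$. Indeed, for $w_M=w_L$ the metric is a product, and the squared distance is
\begin{equation}\label{eq:product}
w_M|x-x_1|^2+w_A\,\angle(n,n_1)^2 .
\end{equation}
So an element of $\widehat G$ preserves $|x-x_1|$ and acts on positions by a Euclidean motion. Commuting with the convection then determines its action on orientations.

\begin{proposition}[Generic universality]\label{prop:generic}
There is a residual set $\Omega\subset C_0^m$ such that every continuous $\widehat G$-equivariant operator is approximable on every compact $K\subset\Omega$.
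\end{proposition}

\begin{proof}
Let $\Omega$ consist of the $f$ whose first channel $f_1$ has a dense set of local maxima, no two of which have the same value. Take a countable base of closed balls. For disjoint $B,B'$ the condition $\max_Bf_1\ne\max_{B'}f_1$ is open and dense. So is the condition that $B$ contains a ball $B''$ with $\max_{B''}f_1>\max_{\partial B''}f_1$. In both cases density follows by adding a small narrow bump. These conditions together imply $f\in\Omega$, so $\Omega$ is residual.

Let $\mathcal R$ be a non-empty matching of $f,f'\in\Omega$. By (M1) and (M3) every point has a partner, and the partners of a local maximum are local maxima of the same value. So $\mathcal R$ restricts to a bijection $g$ between the two sets of local maxima. For $(p,p')\in\mathcal R$ and a local maximum $q$ of $f_1$, (M3) gives $d_\cG(p',gq)=d_\cG(p,q)$. By density $g$ extends to an isometry for every $d_\cG$, and $p'=gp$. Thus $\mathcal R$ is the graph of $g$. Now (M2) gives $g\in\widehat G$ and (M1) gives $f'=\cL_gf$.
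\end{proof}

Full universality must also cover the inputs outside $\Omega$, among them all symmetric ones. On $\M_d$ this is where the dimension matters.

\section{The Space of Positions and Orientations}\label{sec:md}

Theorem~\ref{thm:groups} settles $d=2$. We treat $d=3$ and $d\ge4$ separately.

\subsection{Universality in Dimension Three}

\begin{theorem}[Universality on $\M_3$]\label{thm:three}
Let $\fm$ contain the diagonal metrics, and let $T:C_0(\M_3)^m\to C_0(\M_3)$ be continuous.
\begin{enumerate}
\item If $\fm$ contains no chiral metric, then $T$ is approximable if and only if it is $E(3)$-equivariant.
\item If $\fm$ contains a chiral metric, then $T$ is approximable if and only if it is $SE(3)$-equivariant.
\end{enumerate}
In both cases width $m+6$ suffices.
\end{theorem}

The idea is that the network can locate a center of its input. Together with this center, a position-orientation determines a frame up to one reflection. We then show that the reflection can be chosen consistently.

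Let $(f,x,n)\sim(f',x',n')$. Apply (M3) to \eqref{eq:product} and let one of the weights tend to infinity. Since $\sim$ is closed, we obtain a spatial and an angular rule:
\begin{itemize}
\item[(S)] for each $x_1$ there is an $x_1'$ with $(f,x_1,n)\sim(f',x_1',n')$ and $|x_1'-x'|\le|x_1-x|$;
\item[(A)] for each $n_1$ there is an $n_1'$ with $(f,x,n_1)\sim(f',x',n_1')$ and $\angle(n',n_1')\le\angle(n,n_1)$.
\end{itemize}

For $f\ne0$ put
\[
\bar f(x)=\max_n|f(x,n)|,\qquad r_f(x)=\max\{|x-y|:\bar f(y)=\max\bar f\}.
\]
The function $r_f^2$ is coercive, and it is $|x|^2$ plus a convex function. It therefore has a unique minimizer $o_f$, the \emph{center} of $f$.

\begin{lemma}[The center is visible]\label{lem:center}
If $f,f'\ne0$ have center $0$ and $(f,x,n)\sim(f',x',n')$, then $|x|=|x'|$ and $x\cdot n=x'\cdot n'$.
\end{lemma}

\begin{proof}
Call positions $y,y'$ partners if $(f,y,n_1)\sim(f',y',n_1')$ for some orientations $n_1,n_1'$. By (A) and (M1), partners satisfy $\bar f(y)=\bar f'(y')$. Given partners $y,y'$ and any $y_1$, turn the orientation towards $y_1$ by (A) and convect by (M2). This yields a partner $y_1'$ of $y_1$ with $|y_1'-y'|=|y_1-y|$. The same holds with the sides exchanged.

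It follows that $\max\bar f=\max\bar f'$ and that partners satisfy $r_f(y)=r_{f'}(y')$. Every position has a partner, so $\min r_f=\min r_{f'}$, and the only partner of $o_f=0$ is $o_{f'}=0$. Taking $y=x$ and $y_1=0$ gives $|x|=|x'|$. By (M2) also $|x+sn|=|x'+sn'|$ for all $s$, whence $x\cdot n=x'\cdot n'$.
\end{proof}

Since $(f,p)\sim(\cL_gf,gp)$ for translations $g$, we may assume for the rest of this subsection that all non-zero inputs have center $0$. Let
\[
P=\{(x,n)\in\M_3:\ x,n\perp e_3,\ (x\times n)\cdot e_3>0\}.
\]
This is a connected open subset of $\R^2\times S^1$. Its rotated copies $QP$, $Q\in SO(3)$, fill the dense set $\{x\times n\ne0\}$.

\begin{lemma}[From points to frames]\label{lem:frames}
Let $f,f'\neq0$ and $Q,Q'\in SO(3)$. If $(f,Qz)\sim(f',Q'z)$ holds for one $z\in P$, then it holds for all $z\in P$.
\end{lemma}

\begin{proof}
Suppose that it holds for $z=(x,n)$, and let $(x,n_1)\in P$. By (A) there is an $n_1'$ with $(f,Q(x,n_1))\sim(f',Q'(x,n_1'))$ and $\angle(n,n_1')\le\angle(n,n_1)$. By Lemma~\ref{lem:center}, $n_1'$ lies on the circle obtained by rotating $n_1$ about $\R x$. The vectors $n$ and $n_1$ lie in the same open half-plane bounded by $\R x$. So $n_1$ is the unique point of that circle nearest to $n$, and $n_1'=n_1$.

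In the same way (S) lets us replace $x$ by any $x_1$ with $(x_1,n)\in P$, using the circle about $\R n$. The set of $z$ for which the relation holds is therefore open in $P$. It is also closed.
\end{proof}

In the situation of Lemma~\ref{lem:frames} we write $(f,Q)\equiv(f',Q')$. This is an equivalence relation, closed in $(Q,Q')$. To move out of the plane we use a fact about circles, proved in Appendix~\ref{app:circle}.

\begin{lemma}[Circles]\label{lem:circle}
Let $\equiv$ be a closed equivalence relation on two disjoint copies of $\R/2\pi\mathbb Z$. Assume that whenever $b\equiv b'$ and $|t|\le\pi$, there is a $t'$ with $|t'|\le|t|$ and $b+t\equiv b'+t'$. If $a\equiv a'$ lie in different copies, then there is a sign $\varepsilon$ such that $a+t\equiv a'+\varepsilon t$ for all $t\in\R$.
\end{lemma}

\begin{proposition}[Rigidity]\label{prop:rigid}
If $f,f'\neq0$ and $(f,p)\sim(f',p')$, then there is a $g\in O(3)$ with $gp=p'$ and $(f,q)\sim(f',gq)$ for all $q\in\M_3$.
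\end{proposition}

\begin{proof}
Let $\Sigma=\operatorname{diag}(1,1,-1)$, which fixes $P$ pointwise. For $R\in SO(3)$ put $R^*=\Sigma R\Sigma$. We first show that for all non-zero inputs $h,h'$, the relation $(h,Q)\equiv(h',Q')$ implies for each $R$ one of the following:
\begin{equation}\label{eq:alternative}
\begin{aligned}
&(h,QR)\equiv(h',Q'R)\quad\text{and}\quad(h,QR^*)\equiv(h',Q'R^*),\\
\text{or}\quad&(h,QR)\equiv(h',Q'R^*)\quad\text{and}\quad(h,QR^*)\equiv(h',Q'R).
\end{aligned}
\end{equation}
Rotations about $e_3$ preserve $P$, so multiplying both frames on the right by such a rotation preserves $\equiv$. Let $R_t$ be the rotation by $t$ about $e_1$, and apply (A) at $z=(e_1,e_2)$ with the new orientation $QR_te_2$. By Lemma~\ref{lem:center} the answering orientation is perpendicular to $Q'e_1$. So it equals $Q'R_{t'}e_2$ with $|t'|\le|t|$, and Lemma~\ref{lem:frames} gives $(h,QR_t)\equiv(h',Q'R_{t'})$. Thus Lemma~\ref{lem:circle} applies to the circles $t\mapsto(h,QR_t)$ and $t\mapsto(h',Q'R_t)$ through any two equivalent frames.

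Now write $R=k_1R_tk_2$ in Euler angles, with $k_1,k_2$ rotations about $e_3$. Then $R^*=k_1R_{-t}k_2$. Apply Lemma~\ref{lem:circle} at $(h,Qk_1)\equiv(h',Q'k_1)$ with the angles $\pm t$, and multiply by $k_2$. This gives \eqref{eq:alternative}.

Next we show that $\equiv$ is defined by polynomial equations. Let $\mathcal B$ be the space of continuous functions on $\{f,f'\}\times SO(3)$ that are constant on $\equiv$-classes. It separates the classes, since it contains the functions $(h,Q)\mapsto Nh(Qz)$. Let $\chi_\ell$ be the irreducible characters of $SO(3)$, and for $F\in\mathcal B$ put
\[
F_\ell(h,Q)=\int\chi_\ell(R)F(h,QR)\,dR=\frac12\int\chi_\ell(R)\big(F(h,QR)+F(h,QR^*)\big)\,dR .
\]
The two integrals agree because $R\mapsto R^*$ is conjugation by $-\Sigma\in SO(3)$. By \eqref{eq:alternative} the second integral shows that $F_\ell\in\mathcal B$. The first shows that $F_\ell(h,\cdot)$ is a polynomial in the entries of $Q$. By the Peter--Weyl theorem there is an approximate identity of finite sums of characters, so $F$ is a uniform limit of linear combinations of the $F_\ell$. Hence the polynomial members of $\mathcal B$ separate the classes.

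Suppose now that $p=(x,n)$ has $x\times n\ne0$. By Lemma~\ref{lem:center} we can write $p=Qz$ and $p'=Q'z$ with the same $z\in P$, and then $(f,Q)\equiv(f',Q')$. The sets
\[
Z_+=\{R:(f,QR)\equiv(f',Q'R)\},\qquad Z_-=\{R:(f,QR)\equiv(f',Q'R^*)\}
\]
are closed, and they cover $SO(3)$ by \eqref{eq:alternative}. So one of them has interior points. It is a common zero set of polynomials on the connected analytic manifold $SO(3)$, and is therefore all of $SO(3)$. Put $g=Q'Q^{-1}$ if this set is $Z_+$, and $g=Q'\Sigma Q^{-1}$ if it is $Z_-$. Then $gp=p'$, and $(f,q)\sim(f',gq)$ for all $q\in SO(3)P$. By density this holds for all $q$.

If $x\times n=0$, choose $p_j=(x_j,n)\to p$ with $x_j\times n\neq0$. By (S) there are $p_j'\to p'$ with $(f,p_j)\sim(f',p_j')$. Any limit point in $O(3)$ of the corresponding $g_j$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
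Networks are $SE(3)$-equivariant. Without chiral metrics they are $E(3)$-equivariant, because reflections preserve $A$, the metrics and the class of exponential curves. This proves necessity.

For sufficiency let $(f,p)\sim(f',p')$. If one input is $0$ then so is the other, and any $g\in SE(3)$ with $gp=p'$ will do. Otherwise Proposition~\ref{prop:rigid} and (M1) give $f'=\cL_gf$ and $p'=gp$ with $g\in O(3)$. By Theorem~\ref{thm:closure} this proves part~1.

For part 2 let $\cG\in\fm$ be chiral and suppose that $\det g=-1$. We must replace $g$ by a rotation. Let
\[
\Gamma=\{\gamma\in O(3):(f,q)\sim(f,\gamma q)\text{ for all }q\}.
\]
This is a closed subgroup. By Proposition~\ref{prop:rigid} its orbits are the $\sim$-classes in $\{f\}\times\M_3$. So if $u$ is a smooth $\Gamma$-invariant function on $\M_3$, then $u(q)=u(g^{-1}q')$ whenever $(f,q)\sim(f',q')$. By (M3) the maximum of $u$ over the $\cG$-ball of radius $r$ about $q$ equals that of $u\circ g^{-1}$ over the ball of radius $r$ about $gq$. Differentiating at $r=0$ gives
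\[
\|du\|_\cG=\|du\|_{g^*\cG}.
\]
The dual of $\cG$ is an invariant quadratic form, so it has the same five-term shape as $\cG$. It is not invariant under reflections, since $\cG$ is not. The difference of the two squared norms is therefore a non-zero multiple of $\det(n,\nabla_xu,\nabla_nu)$, and this determinant vanishes identically.

Take $u=\frac12|x|^2+\psi(n)$, where $\psi$ is any smooth $\Gamma$-invariant function on $S^2$. Then $\det(n,x,\nabla\psi(n))=0$ for all $x$, so $\psi$ is constant. Smooth invariant functions separate the orbits of a compact group, so $\Gamma$ is transitive on $S^2$. As $\mathfrak{so}(3)$ has no two-dimensional subalgebra, $\Gamma\supset SO(3)$. Every point of $\M_3$ is fixed by some reflection in $O(3)$. Hence $SO(3)$ and $O(3)$ have the same orbits, and $\Gamma=O(3)$. If $\gamma$ is a reflection fixing $p$, then $g\gamma$ is a rotation with $g\gamma p=p'$ and $f'=\cL_{g\gamma}f$.
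\end{proof}

\subsection{Failure from Dimension Four On}

The obstruction applies to a larger class of networks. A \emph{general network} on $\M_d$ is any finite composition of the following operations:
\begin{itemize}
\item bounded linear $SE(d)$-equivariant maps $C_0^k\to C_0^{k'}$, such as convections, fractional diffusions and group convolutions;
\item continuous pointwise maps $\R^k\to\R^{k'}$ that send $0$ to $0$;
\item dilations and erosions with arbitrary $SE(d)$-invariant metrics.
\end{itemize}

Write $\R^d=\mathbb H\oplus\R^{d-4}$. Let $I_1,I_2,I_3$ be left multiplication by the quaternions $i,j,k$ on the first summand, and zero on the second. Put $\omega_l(x,n)=x\cdot I_ln$. Let $\zeta$ be a smooth radial function on $\R^d$ that is positive on the open unit ball and zero elsewhere.

\begin{theorem}[A hidden symmetry]\label{thm:four}
Let $d\ge4$ and $f(x,n)=\zeta(x)\,(\omega_1+\omega_2^3+\omega_3^5)$. No element of $E(d)$ maps $f$ to $-f$. Yet for every general network $N$ the outputs $Nf$ and $N(-f)$ take the same set of values. Consequently there is a continuous $E(d)$-equivariant operator that general networks cannot approximate on $\{f,-f\}$.
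\end{theorem}

\begin{proof}
Let $a,b\in\mathbb H$ be the quaternionic parts of $x,n$, and let $\tilde x,\tilde n$ be the remaining parts. Then $\omega=(\omega_1,\omega_2,\omega_3)=\operatorname{Im}(a\bar b)$. Put $\xi=(\operatorname{Re}(a\bar b),|a|,|b|,\tilde x,\tilde n)$.

The unit quaternions act on $(a,b)$ from the left and from the right, through two commuting subgroups of $SO(d)$. The orbits of the right action are the fibers of the proper map $(\xi,\omega)$. So the space $\mathcal F\subset C_0$ of right-invariant functions consists of the continuous functions $u(\xi,\omega)$ that vanish at infinity. The left action fixes $\xi$ and moves $\omega$ by an arbitrary element of $SO(3)$. In particular
\[
Ju(\xi,\omega)=u(\xi,-\omega)
\]
defines an isometry of $\mathcal F$. By equivariance, general networks preserve $\mathcal F$ in each channel. We claim that they commute with $J$.

Decompose $\mathcal F$ under the left action into isotypic components $\mathcal F_\ell$, whose span is dense. A function in $\mathcal F_\ell$ restricts to a spherical harmonic of degree $\ell$ on each sphere on which $\xi$ and $|\omega|$ are constant. Hence $J=(-1)^\ell$ on $\mathcal F_\ell$. A bounded linear equivariant map preserves each $\mathcal F_\ell$, so it commutes with $J$.

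Pointwise maps commute with $J$ because $J$ is a substitution. For dilations consider the bounded linear equivariant maps $B_\gamma u(gp_0)=\int_Hu(gh\gamma p_0)\,dh$, where $\gamma\in SE(d)$. The kernel is $H$-invariant, so
\[
D_tu=\sup_{\gamma}\Big\{\lim_{j\to\infty}\frac1j\log\big(1+B_\gamma(e^{ju}-1)\big)-tL\big(\delta_\cG(p_0,\gamma p_0)/t\big)\Big\}.
\]
Pointwise limits and suprema commute with substitutions as well. This proves the claim. Since $Jf=-f$, we get $N(-f)=JNf$, which takes the same values as $Nf$.

Suppose that $f\circ g=-f$ for some $g\in E(d)$. The support of $f$ is the closed unit ball times $S^{d-1}$, so $g\in O(d)$. Dividing by $\zeta$ and comparing the terms of degree $1$, $3$ and $5$ in $x$ gives $g^{-1}I_lg=-I_l$ for $l=1,2,3$. Then
\[
-I_3=g^{-1}I_1I_2\,g=(-I_1)(-I_2)=I_3,
\]
a contradiction.

Finally put $\Delta(h)=\inf_{g\in E(d)}\|h-\cL_gf\|$ and $Th=\Delta(h)\,h$. This operator is continuous and $E(d)$-equivariant, and $Tf=0$. We have $\Delta(-f)>0$: if $g$ moves the origin by more than $2$ then $\|f+\cL_gf\|=\|f\|$, and the remaining $g$ form a compact set. Since $\|Nf\|=\|N(-f)\|$, every general network has error at least $\frac12\Delta(-f)\|f\|$ on one of the two inputs.
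\end{proof}

Biases do not help, since $J$ fixes constant functions.

\section{Consequences for Images \& (Group-)CNNs}\label{sec:consequences}

\subsection{Lifting \& Projecting}

A complete PDE-G-CNN lifts an image to $\M_d$, applies PDE layers and takes the maximum over orientations.

\begin{corollary}[Images]
Let $d\in\{2,3\}$, and for $d=3$ allow a chiral metric. Every continuous $SE(d)$-equivariant operator $T:C_0(\R^d)^m\to C_0(\R^d)$ is a limit, uniformly on compact sets, of complete PDE-G-CNNs of width $m+6$. For $E(3)$-equivariant $T$ the diagonal metrics suffice.
\end{corollary}

\begin{proof}
Let $\Lambda f(x,n)=f(x)$ and $\Pi u(x)=\max_nu(x,n)$, channel by channel. Then $\Lambda T\Pi$ is continuous and equivariant, so a network $N$ approximates it on $\Lambda K$. The map $\Pi$ is $1$-Lipschitz and $\Pi\Lambda$ is the identity. Hence $\Pi N\Lambda$ approximates $T$ on $K$. As $N$ is Lipschitz, we may replace $\Lambda$ by a lifting convolution with a sufficiently narrow radial kernel.
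\end{proof}

\subsection{Ordinary G-CNNs}

By Theorems~\ref{thm:groups} and~\ref{thm:three}, on $\M_2$, on $\M_3$ and on non-compact connected Lie groups, every G-CNN with outputs in $C_0$ is a limit of PDE-G-CNNs. The reverse inclusion gives a statement without PDEs.

\begin{corollary}[ReLU G-CNNs]
Consider G-CNNs with arbitrary invariant kernels, biases and ReLUs, whose inputs and feature maps all live on $\M_d$, $d\geq2$. They approximate every continuous $SE(d)$-equivariant operator $C_0^m\to C_0$, uniformly on compact sets, if and only if $d\le3$.
\end{corollary}

\begin{proof}
For $d\ge4$ apply Theorem~\ref{thm:four}. For $d\le3$ it is enough to approximate units with exact kernels, because G-CNNs are Lipschitz and so approximations can be composed. A convection is a limit of convolutions with narrow kernels. For $u$ in a compact set and $r$ large, equicontinuity gives
\[
D_1u(p)=\lim_{j\to\infty}\frac1j\log\int_{d_\cG(p,q)\le r}e^{-jL(d_\cG(p,q))}\,e^{ju(q)}\,dq
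\]
uniformly in $u$ and $p$. The integral is a group convolution, and ReLU networks approximate $\exp$ and $\log$ on the compact intervals that occur.
\end{proof}

\section{Conclusion}

The premise of \cite{smets} is correct in the dimensions in which PDE-G-CNNs are applied. On $\M_2$ and $\M_3$, convection and dilation with a fixed number of channels can replace convolutions, pooling and activations without loss of expressive power. On $\M_3$ a chiral metric is exactly what is needed to tell an object from its mirror image. From dimension four on, universality holds for generic inputs but not for all, and the cause is the space $\M_d$ itself.

Our theorems concern the continuum model and give no rates. The constructions use great depth, large weights and strong anisotropy, so they do not explain the small parameter counts seen in experiments. Spaces without an escaping convection are not covered. Finally, the input of Theorem~\ref{thm:four} is given directly on $\M_d$. We do not know whether universality holds for all $d\ge4$ when the inputs are restricted to lifts of scalar images.

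\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}

Let $d_\lambda$ be the distance of $\cG+\lambda\cQ$. Let $D^\lambda_t$ be the dilation of the network for this metric, and $\bar D^\lambda_t$ the dilation with the exact kernel. The flow lines of $A$ are exponential curves of unit speed for every $\lambda$. So \eqref{eq:delta} gives
\[
D^A_tu\le D^\lambda_tu\le\bar D^\lambda_tu ,
\]
and the right-hand side decreases in $\lambda$.

Fix $u$ and $p$, and let $q_\lambda$ attain the supremum in $\bar D_t^\lambda u(p)$. The numbers $r_\lambda=d_\lambda(p,q_\lambda)$ are bounded, because $tL(r_\lambda/t)\le2\|u\|$. Let $\gamma_\lambda:[0,1]\to X$ be a minimizing geodesic from $p$ to $q_\lambda$ for $\cG+\lambda\cQ$. Its $\cG$-speed is at most $r_\lambda$, and $\int\cQ(\dot\gamma_\lambda,\dot\gamma_\lambda)\le r_\lambda^2/\lambda$.

Along a sequence $\lambda\to\infty$ we have $r_\lambda\to r$, and $\gamma_\lambda\to\gamma$ uniformly and weakly in $H^1$. By lower semicontinuity, $\gamma$ has zero $\cQ$-energy and $\cG$-length at most $r$. So $\dot\gamma$ is almost everywhere a multiple of $A$, and $\gamma(1)=\varphi_s^A(p)$ with $|s|\le r$. Therefore
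\[
\lim_{\lambda\to\infty}\bar D^\lambda_tu(p)=u(\gamma(1))-tL(r/t)\le D_t^Au(p).
\]
Thus $\bar D_t^\lambda u$ decreases pointwise to $D_t^Au$.

The proof of Lemma~\ref{lem:basic} also shows that $D_t^A$ is a $1$-Lipschitz map of $C_0$ to itself. For compact $K\subset C_0$ all these functions therefore lie in $C_0(K\times X)$. Dini's theorem on the one-point compactification makes the convergence uniform. Hence $D^\lambda_t\to D_t^A$ uniformly on $K$. \qed

\subsection{Proof of Lemma~\ref{lem:circle}}\label{app:circle}

Since $a\equiv a'$, every class meets both circles. If there is only one class we are done. Otherwise let $F$ be a class, and let $r(b)$ be the distance from $b$ to $F$ within its circle. By the hypothesis $r$ is constant on classes.

We first show that $F$ is finite. Pick $c\notin F$, so that $\ell=r(c)>0$. Some point of $F$ is at distance $\ell$ from $c$. By the hypothesis every $b\in F$ is within distance $\ell$ of some $c'\equiv c$. As $r(c')=\ell$, the point $b$ is an endpoint of a complementary arc of $F$ of length at least $2\ell$. There are only finitely many such arcs.

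Let $b,b'\in F$ and let $t>0$ be small, so that $r(b\pm t)=t$. Each of $b\pm t$ is equivalent to a point within distance $t$ of $b'$ at which $r=t$, that is, to $b'+t$ or $b'-t$. By symmetry we obtain an equality of sets of classes,
\begin{equation}\label{eq:local}
\{[b+t],[b-t]\}=\{[b'+t],[b'-t]\}\qquad\text{for all small }t .
\end{equation}
This holds for every equivalent pair $b\equiv b'$.

The sets $E_\pm=\{t\in\R:a+t\equiv a'\pm t\}$ are closed, and by \eqref{eq:local} they cover a neighborhood of $0$. So one of them, $E_\varepsilon$, contains an interval of positive length. Take a maximal such interval and suppose that it has a finite endpoint $\tau$. Put $b=a+\tau$ and $b'=a'+\varepsilon\tau$. Then $[b+t]=[b'+\varepsilon t]$ for all small $t$ of one sign. By \eqref{eq:local} the same holds for small $t$ of the other sign. This contradicts maximality, so $E_\varepsilon=\R$. \qed

\end{document}
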